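\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\sct}{\mathrm s}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\hd}{\mathcal H}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A short existence proof for dynamic mass reconstruction\\ from PET listmode data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A moving radioactive tracer can be reconstructed from positron emission tomography (PET) data by minimizing a negative Poisson log-likelihood plus a kinetic energy.
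Mauritz, Schmitzer and Wirth proved that the minimizers almost surely form a nonempty, weakly-* compact set.
We give a short, self-contained proof of their theorem for continuous and for binned measurements, the latter with or without positron range.
It identifies the minimizers, up to the factor given by the number of detections, with the maximizers of a continuous function on a compact set that does not depend on the data.
\end{abstract}

\section{Introduction}
A PET scanner observes a radioactive tracer through the photon pairs that its decays produce.
For each pair it stores a time $t$ and two points $a,b$ on the detector surface, and the measurement is the list of these events $e_k=(t_k,a_k,b_k)$, written as $E=\sum_{k=1}^K\delta_{e_k}$.
A single event locates a decay at best on a line.
When the tracer moves, different events moreover see different configurations, so a reconstruction has to couple them in time.

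\subsection{Contribution of the article}
Schmitzer, Sch\"afers and Wirth \cite{SSW} achieve this coupling by optimal transport.
Their reconstruction of the tracer distribution $\rho$ and its momentum $\eta$ minimizes
\begin{equation}\label{eq:J}
J^{E,q}(\rho,\eta)=\|A\rho\|-\int\log\left(\frac{\dd A^q\rho}{\dd\nu}\right)\dd E+\beta S(\rho,\eta),
\end{equation}
where $A$ is the forward operator, $A^q$ a variant with reweighted scatter, $\nu$ a reference measure, and $S$ the Benamou--Brenier energy \cite{BB}.
Mauritz, Schmitzer and Wirth \cite{MSW} derive this functional from a Bayesian model, and Mauritz and Wirth \cite{MW} study its limit for high count rates.
The main theorem of \cite{MSW}, Theorem 4.7, states that the set of minimizers is almost surely nonempty and weakly-* compact.
It is proved by the direct method, after six lemmas and with two quoted results from optimal transport.

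We prove the same theorem from three short lemmas, using only textbook measure theory and functional analysis.
The proof is contained in Section~\ref{sec:existence} and differs from the original one as follows.
\begin{itemize}
\item
In Lemma~\ref{lem:kernel} two elementary substitutions give the kernel of the forward operator explicitly.
This replaces the factorization through the X-ray transform and the Jacobian computation on the four-dimensional manifold of lines \cite[Lemmas 4.1, 4.2]{MSW}.
\item
In Lemmas~\ref{lem:ball} and~\ref{lem:density} we show that the unit ball of $\|A\rho\|+\beta S$ is compact and that the density in \eqref{eq:J} is continuous on it.
One uniform approximation treats all settings.
It replaces the Arzel\`a--Ascoli argument for continuous data and the separate argument by extreme points and the Portmanteau theorem for binned data \cite[Lemma 4.4]{MSW}.
\item
In Theorem~\ref{thm:main} we minimize $J^{E,q}$ explicitly along rays, which leaves the maximization of a continuous function on that ball.
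The density bounds, the coercivity estimate and the bound on the infimum \cite[Lemmas 4.3, 4.5, 4.6]{MSW} are not needed, nor are minimizing sequences.
We also find that every minimizer satisfies $\|A\rho\|+\beta S(\rho,\eta)=K$.
\end{itemize}
Section~\ref{sec:consequences} and Appendix~\ref{sec:measurability}, which the main proof does not use, recover the stability, structure and measurability results of \cite{MSW}.

The individual tools are known.
The weight with two cosines in Lemma~\ref{lem:kernel} is the classical density of lines from radiometry and integral geometry \cite{Santalo}.
The unit ball is the one studied by Bredies, Carioni, Fanzon and Romero \cite{BCFR}.
Its compactness and the convergence of time slices on it go back to Bredies and Fanzon \cite{BF}, see \cite[Lemmas 2--4]{BCFR}.
We reprove what we need from the standard dual formula for $S$ (cf.\ \cite[\S\,5.3.1]{Santambrogio}) and a Cauchy--Schwarz estimate that is also used in \cite{MSW}.
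Maximizing a likelihood over a compact convex set is Lindsay's approach to mixture models \cite{Lindsay}, and existence over measures for static PET is due to Mair, Rao and Anderson \cite{MRA}.
Minimization along rays is the familiar reason why Poisson maximum likelihood estimates preserve the total count, cf.\ \cite{SV}.
It still applies here because $S$ is one-homogeneous.

\subsection{Preliminaries and notation}
For a compact metric space $X$ we write $\M(X)$ for the Radon measures with total variation norm $\|\cdot\|$ and $\M_+(X)$ for the nonnegative ones.
Spaces of measures always carry the weak-* topology, which is metrizable on bounded sets.
The symbols $f_\#\mu$, $\hd^d$ and $\delta_x$ denote pushforward, Hausdorff measure and Dirac measure.
On the unit sphere $S^2$ we abbreviate $\dd\hd^2(v)$ by $\dd v$ and set $\mathrm{vol}=\hd^2/4\pi$.
The number of events in $E$, counted with multiplicity, is $|E|$, and $-\log0=\infty$.
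Statement numbers in \cite{MSW} refer to the arXiv version of November 2023.

\section{The dynamic reconstruction model}
We recall the model of \cite{MSW}.
The scanner is a compact convex set $\mathcal D\subset\R^3$ with smooth boundary $\Sigma$, outer unit normal $n$ and surface measure $\sigma$.
The tracer stays in a nonempty compact convex set $D\subset\mathcal D$ with $\mathrm{dist}(D,\Sigma)\geq\delta>0$, and $X=[0,T]\times D$.

\subsection{Forward operator}
For $y\in\operatorname{int}\mathcal D$ and $v\in S^2$ let $R(y,v)=(a,b)\in\Sigma^2$ be the points at which the oriented line $y+\R v$ enters and leaves $\mathcal D$.
A ray from an interior point meets $\Sigma$ exactly once, so $R$ has closed graph and is therefore continuous.
The positron range is described by a smooth probability density $G$ with compact support in $\{|y|<\delta/2\}$.
The intensities of unscattered and scattered detections caused by $\lambda\in\M_+(D)$ are
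\[
A^\dd\lambda=R_\#\big((G*\lambda)\otimes\mathrm{vol}\big),
\qquad
A^\sct\lambda=\frac{\|\lambda\|}{\sigma(\Sigma)^2}\,\sigma\otimes\sigma .
\]
Throughout we fix $\beta,p^\dd,p^\sct,q>0$ and set
\[
A=p^\sct A^\sct+p^\dd A^\dd,\qquad A^q=qp^\sct A^\sct+p^\dd A^\dd,\qquad \alpha=p^\sct+p^\dd .
\]

\subsection{Continuous and discrete measurements}
Let $\rho=\dd t\otimes\rho_t\in\M_+(X)$.
In the \emph{continuous setting} we have $A^q\rho=\dd t\otimes A^q\rho_t$ and $\nu=\dd t\otimes\sigma\otimes\sigma$ on the event space $Z=[0,T]\times\Sigma^2$.

In the \emph{discrete setting}, $[0,T)$ is partitioned into finitely many intervals $\tau_i$, and $\Sigma$ into finitely many Borel sets $\Gamma_j$ of positive area.
The event space $Z$ consists of one point $e_{ijl}$ from each cell $\tau_i\times\Gamma_j\times\Gamma_l$, the measure $\nu$ is the counting measure on $Z$, and
\[
A^q\rho(\{e_{ijl}\})=\int_{\tau_i}A^q\rho_t(\Gamma_j\times\Gamma_l)\,\dd t .
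\]
Here a vanishing positron range, $G=\delta_0$, is allowed as well.

In both settings $A\rho$ is the case $q=1$, so that $\|A\rho\|=\alpha\|\rho\|$.
The measurement is a realization of the Poisson point process $\bm E$ on $Z$ with intensity $A\rho^\dagger$, where $\rho^\dagger=\dd t\otimes\rho_t^\dagger\in\M_+(X)$ is an arbitrary ground truth.

\subsection{Reconstruction functional}
The unknown is a pair $u=(\rho,\eta)\in Y=\M_+(X)\times\M(X)^3$ subject to the continuity equation
\begin{equation}\label{eq:CE}
\int_X\partial_t\psi\,\dd\rho+\int_X\nabla\psi\cdot\dd\eta=0\qquad\text{for all }\psi\in C_c^\infty((0,T)\times\R^3).
\end{equation}
Its Benamou--Brenier energy is
\[
S(u)=\begin{cases}\int_X|w|^2\,\dd\rho&\text{if $\rho=\dd t\otimes\rho_t$, $\eta=w\rho$ and \eqref{eq:CE} holds,}\\ \infty&\text{otherwise.}\end{cases}
\]
If $S(u)<\infty$, then test functions that on $X$ depend only on $t$ give
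\begin{equation}\label{eq:mass}
\|\rho_t\|=\|\rho\|/T\qquad\text{for almost every }t.
\end{equation}
For such $u$ the functional $J^{E,q}$ is given by \eqref{eq:J}, and otherwise it is $\infty$.
As in \cite{MSW}, the density in \eqref{eq:J} means its continuous representative on $Z$.
This representative is unique because $\nu$ has full support, and it exists by Lemma~\ref{lem:density} below.
Finally we set
\[
W(u)=\alpha\|\rho\|+\beta S(u),\qquad \B=\{u\in Y\mid W(u)\leq1\}.
\]
Then $W(su)=sW(u)$ for $s>0$, and $W$ vanishes only at $u=0$.
The ball $\B$ has nonzero elements, for instance the resting point mass $(\frac1{\alpha T}\,\dd t\otimes\delta_x,0)$ with $x\in D$.

\section{Properties of the reconstruction}

\subsection{Existence of minimizers}\label{sec:existence}
We begin with the response of the scanner to a point source.

\begin{lemma}[Kernel of forward operator]\label{lem:kernel}\hfill
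\begin{enumerate}
\item[(a)] In the continuous setting there is a continuous $\kappa:\Sigma^2\times D\to(0,\infty)$ with $A^q\delta_x=\kappa(\cdot,\cdot,x)\,\sigma\otimes\sigma$ for all $x\in D$.
\item[(b)] In the discrete setting the functions $\kappa_{jl}(x)=A^q\delta_x(\Gamma_j\times\Gamma_l)$ are positive and continuous on $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Scatter contributes a positive constant in both cases, so it suffices to show that $A^\dd$ contributes a nonnegative continuous function.
The differential of the radial projection $\Sigma\setminus\{y\}\ni b\mapsto v=(b-y)/|b-y|$ is the orthogonal projection onto $v^\perp$ divided by $|b-y|$.
This gives the solid angle formula
\begin{equation}\label{eq:angle}
\dd v=\frac{|n(b)\cdot v|}{|b-y|^2}\,\dd\sigma(b).
\end{equation}

(a) For fixed $v$, each interior point of $\mathcal D$ is uniquely of the form $y=a+rv$ with $a\in\Sigma$, $n(a)\cdot v<0$ and $0<r<|b-a|$, where $b$ is the exit point of the line.
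In these coordinates $\dd y=|n(a)\cdot v|\,\dd r\,\dd\sigma(a)$.
For fixed $a$, the radial projection from $a$ maps $\Sigma_a=\{b\in\Sigma\mid n(a)\cdot(b-a)<0\}$ bijectively onto the hemisphere $\{n(a)\cdot v<0\}$.
Write $I(a,b,x)=\int_{[a,b]}G(y-x)\,\dd\hd^1(y)$.
The two substitutions yield, for every Borel function $F\geq0$,
\begin{align*}
4\pi\int F\,\dd A^\dd\delta_x
&=\int_{S^2}\int_{\operatorname{int}\mathcal D}F(R(y,v))\,G(y-x)\,\dd y\,\dd v\\
&=\int_\Sigma\int_{\{n(a)\cdot v<0\}}F(a,b)\,|n(a)\cdot v|\,I(a,b,x)\,\dd v\,\dd\sigma(a)\\
&=\int_\Sigma\int_{\Sigma_a}F(a,b)\,\frac{|n(a)\cdot v|\,|n(b)\cdot v|}{|b-a|^2}\,I(a,b,x)\,\dd\sigma(b)\,\dd\sigma(a).
\end{align*}
By convexity $n(a)\cdot(b-a)=0$ for $b\in\Sigma\setminus\Sigma_a$.
Hence $A^\dd\delta_x$ has the density
\[
\frac{|n(a)\cdot(b-a)|\;|n(b)\cdot(b-a)|}{4\pi|b-a|^4}\,I(a,b,x),
\]
read as $0$ for $a=b$.
It is continuous on $\Sigma^2\times D$, since $I$ is continuous and vanishes for $|b-a|\leq\delta/2$.

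(b) The measure $G*\delta_x$ lives on interior points at distance at least $\delta/2$ from $\Sigma$.
By \eqref{eq:angle} and the symmetry $v\mapsto-v$, both marginals of $A^\dd\delta_x$ are therefore at most $\sigma/(\pi\delta^2)$.
For continuous $f,h:\Sigma\to[0,1]$ it follows that
\[
\left|A^\dd\delta_x(\Gamma_j\times\Gamma_l)-\int f\otimes h\,\dd A^\dd\delta_x\right|
\leq\frac{\|f-\mathbf 1_{\Gamma_j}\|_{L^1(\sigma)}+\|h-\mathbf 1_{\Gamma_l}\|_{L^1(\sigma)}}{\pi\delta^2}.
\]
The integral is the mean of $(f\otimes h)(R(x+y,v))$ over $(y,v)$ with law $G\otimes\mathrm{vol}$, so it is continuous in $x$.
The right-hand side does not depend on $x$ and can be made arbitrarily small.
Thus $x\mapsto A^\dd\delta_x(\Gamma_j\times\Gamma_l)$ is a uniform limit of continuous functions.
\end{proof}

Next we provide the compact set on which the optimization will take place.

\begin{lemma}[Compactness of unit ball]\label{lem:ball}
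The set $\B$ is weakly-* compact.
\end{lemma}
\begin{proof}
On $\B$ we have $\|\rho\|\leq1/\alpha$ and, by Cauchy--Schwarz, $\|\eta\|^2\leq\|\rho\|S(u)\leq1/(\alpha\beta)$.
By the Banach--Alaoglu theorem it remains to show that $\B$ is closed.
The solutions $u\in Y$ of \eqref{eq:CE} for which $\rho$ has time marginal $\frac{\rho(X)}T\dd t$ form a closed set $Y_0$, and $\B\subset Y_0$ by \eqref{eq:mass}.
On $Y_0$ we can disintegrate $\rho=\dd t\otimes\rho_t$, and
\begin{equation}\label{eq:dual}
S(u)=\sup_{\xi\in C(X)^3}\left(2\int\xi\cdot\dd\eta-\int|\xi|^2\,\dd\rho\right).
\end{equation}
Indeed, if $\eta=w\rho$ with $w\in L^2(\rho)^3$, then the bracket equals $\|w\|_{L^2(\rho)}^2-\|w-\xi\|_{L^2(\rho)}^2$, and continuous functions are dense in $L^2(\rho)$.
Conversely, if the supremum is $c<\infty$, then scaling $\xi$ gives $(\int\xi\cdot\dd\eta)^2\leq c\int|\xi|^2\dd\rho$, so $\eta$ is of that form by the Riesz representation theorem in $L^2(\rho)^3$.
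Thus $W$ is a supremum of continuous functions on $Y_0$, and $\B$ is closed.
\end{proof}

The last lemma shows that the data term depends continuously on $u\in\B$.

\begin{lemma}[Continuity of density]\label{lem:density}
In both settings, if $W(u)<\infty$, then $\frac{\dd A^q\rho}{\dd\nu}$ has a continuous representative $L(\cdot,u)$ on $Z$, which is positive unless $u=0$.
The function $L$ is continuous on $Z\times\B$.
\end{lemma}
\begin{proof}
By scaling we may assume $u=(\rho,w\rho)\in\B$.
Let $\varphi\in C_c^\infty(\R^3)$.
By \eqref{eq:CE}, the function $f(t)=\int\varphi\,\dd\rho_t$ has the weak derivative $f'(t)=\int\nabla\varphi\cdot w\,\dd\rho_t$.
Cauchy--Schwarz and \eqref{eq:mass} give
\[
\int_0^T|f'|^2\,\dd t\leq\|\nabla\varphi\|_\infty^2\frac{\|\rho\|}T S(u)\leq\frac{\|\nabla\varphi\|_\infty^2}{\alpha\beta T}=:C_\varphi^2 .
\]
So $f$ has a representative $t\mapsto\Phi(t,u,\varphi)$ on $[0,T]$ that is $\frac12$-H\"older with constant $C_\varphi$.
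With $h_\varepsilon(r)=\max\{\varepsilon-|r|,0\}$, its local average
\[
\frac{\int_X h_\varepsilon(t-s)\varphi(x)\,\dd\rho(s,x)}{\int_0^T h_\varepsilon(t-s)\,\dd s}
\]
differs from $\Phi(t,u,\varphi)$ by at most $C_\varphi\sqrt\varepsilon$.
The average is continuous in $(t,u)\in[0,T]\times\B$, and hence so is its uniform limit $\Phi(\cdot,\cdot,\varphi)$.

Now $\Phi$ is linear in $\varphi$ with $|\Phi(t,u,\varphi)|\leq\max_D|\varphi|/(\alpha T)$, and smooth functions are dense in $C(D)$.
So $\Phi$ extends to a continuous function on $[0,T]\times\B\times C(D)$, and for each $u$ and $\varphi$ it still equals $\int\varphi\,\dd\rho_t$ for almost every $t$.
Since $A^q\rho_t=\int A^q\delta_x\,\dd\rho_t(x)$, Lemma~\ref{lem:kernel} and Fubini's theorem show that the continuous function
\begin{equation}\label{eq:L}
L((t,a,b),u)=\Phi\big(t,u,\kappa(a,b,\cdot)\big),
\qquad\text{respectively}\qquad
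L(e_{ijl},u)=\int_{\tau_i}\Phi(t,u,\kappa_{jl})\,\dd t,
\end{equation}
represents the density.
Positivity follows from $\Phi(t,u,\varphi)\geq\frac{\|\rho\|}T\min_D\varphi$.
\end{proof}

We can now prove \cite[Thm.\,4.7]{MSW}, together with a formula for the set of minimizers.

\begin{theorem}[Existence and compactness of reconstructions]\label{thm:main}
Let $\beta,p^\dd,p^\sct,q>0$ and consider the continuous or the discrete setting.
For every finite measurement $E=\sum_{k=1}^K\delta_{e_k}$, and thus for almost every realization of $\bm E$, the set of minimizers of $J^{E,q}$ is nonempty and weakly-* compact.
It is given by
\begin{equation}\label{eq:formula}
\argmin_Y J^{E,q}=K\cdot\argmax_{\B}\Pi,\qquad\text{where}\quad\Pi(u)=\prod_{k=1}^K L(e_k,u),
\end{equation}
and every minimizer satisfies $\|A\rho\|+\beta S(\rho,\eta)=K$.
\end{theorem}
\begin{proof}
The number of events has expectation $\alpha\|\rho^\dagger\|<\infty$, so it is almost surely finite.
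If $K=0$, then $J^{E,q}=W$ has the unique minimizer $0$, as claimed.

Let $K\geq1$.
By Lemmas~\ref{lem:ball} and~\ref{lem:density}, $\Pi$ is a continuous function on the compact set $\B$, so its maximizers form a nonempty compact set.
The maximum is positive and $\Pi(su)=s^K\Pi(u)$, so all maximizers satisfy $W=1$.
Every point at which $J^{E,q}$ is finite can be written uniquely as $su$ with $s>0$ and $W(u)=1$, and
\[
J^{E,q}(su)=(s-K\log s)-\log\Pi(u).
\]
This is minimal exactly if $s=K$ and $u$ maximizes $\Pi$.
\end{proof}

\begin{remark}[Weaker hypotheses]
The proof only needs $G$ to be continuous (or a Dirac mass in the discrete setting) and $\Sigma$ to be $C^1$.
It uses neither the convexity of $D$ nor the assumption $\hd^2(\partial\Gamma_j)=0$ of \cite{MSW}.
Positive detector area, which is implicit in \cite[Lemma 4.3]{MSW}, is no restriction: by the bound on the marginals in the proof of Lemma~\ref{lem:kernel}(b), a detector of zero area almost surely records nothing.
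\end{remark}

\subsection{Stability and structure of minimizers}\label{sec:consequences}
Since $\B$ does not depend on the data, formula \eqref{eq:formula} also gives the stability result \cite[Prop.\,4.8]{MSW}.

\begin{corollary}[Stability of reconstructions]\label{cor:stability}
For every integer $K\geq0$ the set
\[
\mathcal G_K=\Big\{(e_1,\ldots,e_K,u)\in Z^K\times Y\ \Big|\ u\text{ minimizes }J^{E,q}\text{ for }E=\textstyle\sum_k\delta_{e_k}\Big\}
\]
is compact.
If finite measurements $E_m$ converge weakly-* to $E$ and $u_m$ minimizes $J^{E_m,q}$, then a subsequence of $u_m$ converges weakly-* to a minimizer of $J^{E,q}$.
\end{corollary}
\begin{proof}
The inequalities $\prod_kL(e_k,u)\geq\prod_kL(e_k,u')$ for all $u'\in\B$ define a closed subset of the compact metrizable space $Z^K\times\B$.
By \eqref{eq:formula}, $\mathcal G_K$ is its image under $u\mapsto Ku$.
The integers $|E_m|$ converge, so they eventually equal some $K$.
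Listing the events of $E_m$ in any order and appending $u_m$ gives a sequence in $\mathcal G_K$, and any convergent subsequence proves the claim.
\end{proof}

For completeness we also derive the structure result \cite[Cor.\,4.13]{MSW}.
In place of the representer theorem of \cite{BCFR} we apply Lindsay's Carath\'eodory argument \cite{Lindsay} to measures on paths, the viewpoint of Duval and Tovey \cite{DT}.
Here, and only here, we quote the superposition principle \cite[Lemma 8.1.2, Thm.\,8.2.1]{AGS}, on which \cite{BCFR} relies as well:
if $S(\rho,w\rho)<\infty$, there is a finite nonnegative Borel measure $\theta$ on $C([0,T];\R^3)$, concentrated on $H^1$ curves with $\dot\gamma(t)=w(t,\gamma(t))$ almost everywhere, whose image under $\gamma\mapsto\gamma(t)$ is $\rho_t$ for almost every $t$.
As $D$ is closed, $\theta$-almost every curve stays in $D$.
We write $u_\gamma=(\dd t\otimes\delta_{\gamma(t)},\dd t\otimes\dot\gamma(t)\delta_{\gamma(t)})$.

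\begin{corollary}[Finitely many particles]
If $|E|<\infty$, then $J^{E,q}$ has a minimizer $\sum_{i=1}^mc_iu_{\gamma_i}$ with $m\leq|E|$, $c_i>0$ and $H^1$ curves $\gamma_i:[0,T]\to D$.
\end{corollary}
\begin{proof}
We may assume $K=|E|\geq1$.
Let $u$ be a minimizer and $\theta$ as above.
Set $V=(W,L(e_1,\cdot),\ldots,L(e_K,\cdot))$ and $\Psi(y)=y_0-\sum_{k=1}^K\log y_k$, so that $J^{E,q}=\Psi\circ V$ where $W$ is finite.
Fubini's theorem, \eqref{eq:L} and continuity in $t$ give $V(u)=\int V(u_\gamma)\,\dd\theta(\gamma)$.
In finite dimensions the mean of an integrable function lies in the convex hull of its values.
Carath\'eodory's theorem for cones thus yields $V(u)=\sum_{i=1}^mc_iV(u_{\gamma_i})$ with $c_i>0$ and linearly independent $V(u_{\gamma_i})\in\R^{K+1}$.
Since $L$ is additive and $W$ is subadditive by \eqref{eq:dual}, all positive coefficients $c_i'$ satisfy
\[
J^{E,q}\Big(\sum_ic_i'u_{\gamma_i}\Big)\leq\Psi\Big(\sum_ic_i'V(u_{\gamma_i})\Big).
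\]
In particular $\sum_ic_iu_{\gamma_i}$ is a minimizer.
If $m=K+1$, the $V(u_{\gamma_i})$ form a basis, and $V(u)-(\varepsilon,0,\ldots,0)$ still has positive coefficients for small $\varepsilon>0$.
This would lower $J^{E,q}$ by at least $\varepsilon$, so $m\leq K$.
\end{proof}

\appendix
\section{Measurability of the set of minimizers}\label{sec:measurability}
Let $N$ be the set of at most countable sums of Dirac measures on $Z$, with the $\sigma$-algebra generated by the maps $E\mapsto\int f\,\dd E$ for Borel functions $f\geq0$.
Let $2^Y$ be the set of nonempty closed subsets of $Y$.
Its Vietoris topology is generated by the sets $\{C\mid C\subset U\}$ and $\{C\mid C\cap U\neq\emptyset\}$ with $U$ open.
We equip $2^Y\cup\{\emptyset\}$ with the $\sigma$-algebra generated by the Borel sets of $2^Y$.
The following is \cite[Thm.\,A.4]{MSW}.

\begin{corollary}[Measurability of reconstructions]
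The map $N\to2^Y\cup\{\emptyset\}$ that sends $E$ to $\argmin J^{E,q}$ if $|E|<\infty$, and to $\emptyset$ otherwise, is measurable.
\end{corollary}
\begin{proof}
It suffices to consider each of the measurable sets $N_K=\{|E|=K\}$ with $K<\infty$.
There the values are closed subsets of the compact metrizable space $K\B$.
The Vietoris topology on these subsets is second countable, and open subsets of $K\B$ are countable unions of closed ones.
The Borel $\sigma$-algebra is therefore generated by the sets $\{C\mid C\cap Q\neq\emptyset\}$ with $Q\subset K\B$ closed.
The preimage of such a set is the image of $\mathcal G_K\cap(Z^K\times Q)$ under the continuous map $(e_1,\ldots,e_K,u)\mapsto\sum_k\delta_{e_k}$, so it is weakly-* compact by Corollary~\ref{cor:stability}.
It is then measurable, because the topology of $N_K$ is generated by countably many maps $E\mapsto\int f\,\dd E$ with continuous $f\geq0$.
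\end{proof}

\end{document}
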